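\documentclass[11pt]{article}

\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\dec}{\mathrm{dec}}

\title{A Natural Separation Between\\ Offline Optimization and Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Can a polynomial-time algorithm for approximating the best action in hindsight always be turned into a polynomial-time no-regret algorithm with the same approximation factor? The known counterexamples are artificial, and Roughgarden and Wang (2018) asked whether there is a natural one. We show that there is. In the {\em Max-Cut duel}, a player repeatedly picks a cut and is rewarded for beating the cut of a rival. The optimal offline factor is $\tfrac12$. Assuming that $PLS$ is hard in the worst case or that $NP$ is hard on average, no efficient online algorithm achieves any positive factor on weighted graphs. On unweighted graphs the problem is linear, and the factor $\tfrac12$ still cannot be achieved online. For two variants of the question we identify the assumption that a separation needs, and show that the duel exhibits a separation under that assumption.

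We also give a black-box reduction that matches the lower bound. For linear rewards with Euclidean norm bound $\Gamma$, it turns any $\alpha$-approximation of the best action in hindsight into an online algorithm with $\alpha$-regret $O(\Gamma T/\log T)$. If $NP$ is hard on average, the best $\tfrac12$-regret of an efficient algorithm for unweighted duels of size $N$ is therefore $\Theta(T\log N/\log T)$ at polynomial horizons.
\end{abstract}

\section{Introduction}

This paper compares the computational complexity of two tasks: finding a good action {\em in hindsight}, and earning as much as such an action {\em online}.

\paragraph{Online learning.}
An instance of an online problem is a string of length $N$ that specifies, among other things, a universe $[n]$ with $n\le N$. The actions are the subsets of $[n]$. Reward functions $f:2^{[n]}\to[0,1]$ have descriptions of length $\poly(N)$ and can be evaluated in polynomial time. An online algorithm is given the instance and a horizon $T$. In each round $t$ it picks a possibly random action $S^t$, earns $f^t(S^t)$, and is shown $f^t$. Following \citet{KKL09}, its {\em $\alpha$-regret} is
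\[
\alpha\cdot\max_{S\subseteq[n]}\sum_{t=1}^T f^t(S)-\sum_{t=1}^T f^t(S^t).
\]
We call the algorithm {\em efficient} if it takes time $\poly(N,T)$ per round. We call it {\em no-$\alpha$-regret} if, for some constant $c<1$, its expected $\alpha$-regret on every fixed sequence is at most $\poly(N)\cdot T^c$.\footnote{The dependence on $N$ has to be restricted, since exhaustive search is efficient once $T\ge 2^n$. Our lower bounds use only oblivious adversaries.} If running time is ignored, Multiplicative Weights has regret $O(\sqrt{nT})$ with $\alpha=1$ for every such problem \citep{CL06}.

\paragraph{Offline-to-online reductions.}
In the {\em offline version} of a problem, the input is an instance and a list $f^1,\ldots,f^T$, and the goal is to maximize $\sum_t f^t(S)$. For many problems, the best known offline factor has also been achieved online. \citet{RW18} did this for unconstrained submodular maximization, where the optimal factor is $\tfrac12$ in both versions. Observing that the general counterexample of \citet{HK16} is artificial, they raised the following question.
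\begin{itemize}
\item[] {\em Does some natural optimization problem admit an offline guarantee that provably cannot be matched online?}
\end{itemize}

\paragraph{The Max-Cut duel.}
\citet{IKLMPT11} associate a game, called a {\em duel}, with every optimization problem under uncertainty. Two players choose solutions, a scenario is drawn at random, and the player whose solution is better in that scenario wins. We apply their definition to Max-Cut. An instance is a list of graphs $G_1,\ldots,G_m$ on the vertex set $[n]$. In the {\em weighted} duel, the edges have positive integer weights written in binary. In the {\em unweighted} duel, the graphs are simple and all weights are $1$. Let $c_i(S)$ be the weight of the cut $(S,[n]\setminus S)$ in $G_i$.
\begin{itemize}
\item In each round $t=1,2,\ldots,T$:
\begin{itemize}
\item The algorithm picks a cut $S^t$, and a rival picks a cut $R^t$.
\item The algorithm earns its probability of having the heavier cut in a uniformly random $G_i$, with ties split evenly. That is, it earns $f_{R^t}(S^t)$, where
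\[
f_R(S)=\frac12+\frac1{2m}\sum_{i=1}^m\sign\bigl(c_i(S)-c_i(R)\bigr).
\]
\item The algorithm sees $R^t$.
\end{itemize}
\end{itemize}
Offline, the best of the rival's cuts is a $\tfrac12$-approximation, and no better factor is possible unless $P=NP$. If there is a single graph and ties count as wins, the same rule is exactly optimal.

The $NP$-hardness of Max-Cut does not by itself make the online problem hard. If the rival plays a maximum cut, the algorithm loses one round and copies that cut from then on. Nevertheless, our main result (Theorem~\ref{thm:main}) answers the question above.
\begin{itemize}
\item[] {\em If $PLS$ is hard in the worst case or $NP$ is hard on average, then the weighted duel has no efficient no-$\alpha$-regret algorithm for any $\alpha>0$, even with a single graph and ties counted as wins. The unweighted duel has no efficient no-$\tfrac12$-regret algorithm.}
\end{itemize}
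The second assumption follows from the existence of one-way functions secure against circuits, and it is not known to imply their existence.

\paragraph{A matching reduction.}
The unweighted duel is a {\em linear} problem of polynomial dimension, because $f_R(S)$ is a linear function of the indicators of the events $c_i(S)=v$. Linear problems are usually regarded as the case in which offline approximations do carry over \citep{KKL09,G17,HHLL18}. However, those reductions call the approximation algorithm on weight vectors that need not be combinations of observed rewards. Our lower bound shows that this extra ability matters.

We also determine what can be done without it. Suppose that every reward is the inner product of a unit vector, determined by the action, with a vector of norm at most $\Gamma$, determined by the function. Then one call per round to an $\alpha$-approximation algorithm for the offline version gives $\alpha$-regret $O(\Gamma T/\log T)$ (Theorem~\ref{thm:harmonic}). For the unweighted duel this is $O(T\log N/\log T)$, which is optimal if $NP$ is hard on average.

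\paragraph{How much must be assumed?}
We do not know whether the worst-case hardness of $NP$ is enough for Theorem~\ref{thm:main}. We can identify the right assumption for two variants.
\begin{itemize}
\item Suppose that the regret must be $\poly(n)\cdot T^c$, depending on the size of the universe rather than the length of the input, as it does in \citet{RW18}. For nonuniform online algorithms, some problem has a separation if and only if $NP\not\subseteq P/\poly$. In that case the cut duel on hypergraphs has one (Theorem~\ref{thm:worst}).
\item Suppose that the instance and the rewards are generated in polynomial time. If one-way functions exist, the Max-Cut duel has a separation. If not even infinitely-often one-way functions exist, no problem has one (Theorem~\ref{thm:owf}).
\end{itemize}

\subsection{Related Work}

Offline-to-online reductions are known for linear problems \citep{KV05,KKL09,G17,HHLL18}, for certain nonlinear problems with exact oracles \citep{D+17}, and for suitable greedy algorithms \citep{NGWSB21}. Recent progress in constrained submodular maximization has also come offline and online at the same time \citep{AD26}.

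The closest earlier work is that of \citet{HK16} and \citet{B94}. Hazan and Koren prove an exponential lower bound for algorithms that see a hidden payoff table through oracles. Their hard instances conceal a sequence of ever better actions, and their bound for zero-sum games is a reduction from black-box local search. We borrow both ideas. Blum uses one-way functions to build a concept class that can be learned efficiently in the PAC model but not in the mistake-bound model. In both papers the problem is designed for the lower bound.

Several other separations have a different meaning from ours. \citet{PKQA26} study classes in which a {\em single} function is easy to optimize, and they determine the best online factor exactly. Their hardness proof shows that optimizing a sum of such functions, which is the offline version in our sense, is already $NP$-hard. Similarly, the hardness of learning in auctions proved by \citet{DS16} comes from the hardness of responding to a fixed distribution. The impossibility result of \citet{GR17} for online algorithm selection is information-theoretic and uses an infinite action set.

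\subsection{Our Techniques}

The lower bound has two steps. The first (Theorem~\ref{thm:reduction}) turns an online algorithm for the duel into an algorithm for the {\em Ladder Subproblem}. There, one is shown inputs on which a circuit takes increasing values, and one must occasionally match the next value before seeing it. With weights this is straightforward, because a cut function can simulate a circuit. Without weights, each graph has at most $N+1$ cut values, whereas the ladder must be far longer than $N$. We therefore spread the comparison of two numbers over many graphs, with one group of graphs for each digit. A fingerprint of the higher digits makes the groups below the first differing digit nearly cancel.

The second step constructs hard ladders. The regret may be any polynomial in $N$, so a short instance must contain many more hard solutions than it has bits, and each must stay hard after the earlier ones are revealed. For $PLS$, we generate the ladder by repeatedly improving on the algorithm's own outputs. For $NP$, we read many overlapping puzzles off one short random string, using the designs and the reconstruction argument of \citet{NW94}.

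Our reduction weights the past harmonically, and it plays the resulting offline solution after a harmonically distributed delay. The difference between what a solution was optimized for and what it earns is then the discrete Hilbert transform of the reward sequence, which Hilbert's inequality bounds. Randomizing over time scales is familiar from selective prediction \citep{Dr13,QV19}, and the link between the Hilbert matrix and triangular sign patterns is classical \citep{KP70}.

\subsection{Organization}

Section~\ref{s:framework} solves the offline problem and relates the online problem to the Ladder Subproblem. Section~\ref{s:separation} proves the separation, with one proof deferred to Appendix~\ref{a:average}. Section~\ref{s:harmonic} gives the matching reduction. Appendices~\ref{a:worst} and~\ref{a:efficient} treat the two variants.

\section{A Framework for the Max-Cut Duel}\label{s:framework}

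We first settle the offline version.

\begin{lemma}\label{lem:offline}
The best cut among $R^1,\ldots,R^T$ is a $\tfrac12$-approximation for the offline duel. Unless $P=NP$, no larger factor is achievable in polynomial time, even without weights. If $m=1$ and ties count as wins, the best cut among $R^1,\ldots,R^T$ is optimal.
\end{lemma}

\begin{proof}
Since $f_R(S)+f_S(R)=1$, we have $\sum_{\tau}\sum_t f_{R^t}(R^\tau)=T^2/2$. Hence some $R^\tau$ earns at least $T/2$, and no cut earns more than $T$.

For the second claim, take $T=1$ and one unweighted graph. If $R^1$ is not a maximum cut, then the optimum is $1$, and an algorithm with a factor above $\tfrac12$ must return a strictly larger cut. Repeating this at most $n^2$ times solves Max-Cut.

For the last claim, the heaviest of the rival's cuts earns $T$.
\end{proof}

The only other property of cuts that we need is that they can simulate circuits. The gadgets are standard.

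\begin{lemma}\label{lem:cuts}
Suppose that a Boolean circuit computes functions $u_1,\ldots,u_m:\{0,1\}^k\to\{0,\ldots,2^b-1\}$ in binary. In polynomial time one can construct weighted graphs $G_1,\ldots,G_m$ on a common vertex set, integers $K_i$, and polynomial-time maps $\enc$ from inputs to cuts and $\dec$ from cuts to inputs, such that for all $i$, $x$ and $S$,
\[
c_i(\enc(x))=K_i+2u_i(x)\qquad\text{and}\qquad c_i(S)\le K_i+2u_i(\dec(S)).
\]
The graphs can be made unweighted in time polynomial in $2^b$ and the size of the circuit.
\end{lemma}

\begin{proof}
Assume that all gates are AND or NOT, and take one binary variable for each wire. Give a gate $z=x\wedge y$ the penalty $xy-2xz-2yz+3z$, and give a gate $z=\neg x$ the penalty $(x+z-1)^2$. Each penalty is $0$ if the gate is evaluated correctly and at least $1$ otherwise. Let $Q_i$ be the number written on the output wires of $u_i$, minus $2^b$ times the sum of all penalties. This is a quadratic polynomial with integer coefficients. On the correct evaluation of an input $x$ it equals $u_i(x)$, and on every incorrect evaluation it is negative.

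Create a root vertex $r$ and one vertex for each wire. Let $\delta_{vw}\in\{0,1\}$ indicate that a cut separates $v$ from $w$, and read the value of wire $v$ as $\delta_{vr}$. Since $2\delta_{vr}\delta_{wr}=\delta_{vr}+\delta_{wr}-\delta_{vw}$, we can write $2Q_i$ as a constant plus $\sum_{v,w}a_{vw}\delta_{vw}$ for integers $a_{vw}$.

In $G_i$, join $v$ to $w$ by a path of three edges if $a_{vw}>0$, and by a path of two edges if $a_{vw}<0$. Give these edges weight $|a_{vw}|$. The inner vertices of each path are new, and are isolated in the other graphs. With the best placement of its inner vertices, the path contributes $2|a_{vw}|+a_{vw}\delta_{vw}$ to the cut. For unweighted graphs, use $|a_{vw}|$ internally disjoint paths instead.

Thus, for a suitable $K_i$, every cut has weight at most $K_i+2Q_i$ in $G_i$, with equality when the inner vertices are placed optimally. Let $\dec$ read off the input wires. Let $\enc$ evaluate the circuit and place all inner vertices optimally.
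\end{proof}

\subsection{The Ladder Subproblem}

An instance of the Ladder Subproblem of {\em size} $s\ge2$ consists of an integer $M\ge2$ and a circuit that computes a {\em height} $h:\{0,1\}^k\to\{0,\ldots,M\}$. Together they are described by at most $s$ bits. It is promised that some input $x^*$ has height $M$. A {\em ladder} of length $T$ is a sequence of inputs with
\[
h(x^1)<h(x^2)<\cdots<h(x^T)<M.
\]
A {\em climber} is a randomized algorithm that is given the instance, $s$, $T$ and a prefix $x^1,\ldots,x^{t-1}$, and outputs an input $y^t$ in time $\poly(s,T)$. It {\em keeps up} in round $t$ if $h(y^t)\ge h(x^t)$. Its {\em score} on the ladder is
\[
\sum_{t=1}^T\Pr\bigl[h(y^t)\ge h(x^t)\bigr].
\]
A climber that only repeats what it has seen has score $0$. We will see that even a score of $1$ is hard to guarantee, whereas an algorithm with low regret gives a much larger score.

\begin{theorem}\label{thm:reduction}
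There is an absolute constant $C\in\mathbb N$ with the following properties.
\begin{enumerate}
\item[(a)] Suppose that an efficient algorithm for the weighted duel with $m=1$, under either rule for ties, has expected $\alpha$-regret at most $g(N,T)$ on instances of length at most $N$. Then some climber has score at least $\alpha T-g(s^C,T)$ on every ladder.
\item[(b)] Suppose that an efficient algorithm for the unweighted duel has expected $\tfrac12$-regret at most $g(N,T)$ on instances of length at most $N$. Then some climber has score at least $T/(4D)-g(s^C,T)$ on every ladder, where $D=\lceil\log_s M\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, the climber builds a duel with Lemma~\ref{lem:cuts}. It runs the online algorithm against the rival cuts $\enc(x^1),\ldots,\enc(x^{t-1})$ and outputs $y^t=\dec(S^t)$. Write $R^t=\enc(x^t)$.

For part (a), take $u_1=h$. The cut $\enc(x^*)$ earns $1$ in every round. If the climber does not keep up in round $t$, then $c_1(S^t)<c_1(R^t)$ and the algorithm earns $0$. Its expected total reward is therefore at most the score, which proves the claim.

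For part (b), note that $1\le D\le s$, and fix a prime $p$ with $2s^2\le p\le4s^2$. Write each height $v<M$ in base $s$, with digits $v_1,\ldots,v_D$ from most to least significant. For $j\in[D]$ and $\xi\in\F_p$, define the fingerprint
\[
P_{j,\xi}(v)=\sum_{i<j}v_i\,\xi^{i-1}\bmod p\;\in\{0,\ldots,p-1\}.
\]
Each pair $(j,\xi)$ gives two scenarios. On an input of height $v<M$, their values are
\[
u^+_{j,\xi}=s\cdot P_{j,\xi}(v)+v_j\qquad\text{and}\qquad u^-_{j,\xi}=s\cdot\bigl(p-1-P_{j,\xi}(v)\bigr)+v_j .
\]
On an input of height $M$, every scenario has value $sp$, which exceeds all of these. There are $2Dp$ scenarios and all values are at most $4s^3$. Lemma~\ref{lem:cuts} thus gives an unweighted duel of length at most $s^C$, in which $\enc(x^*)$ again earns $1$ in every round.

Now compare two heights $v<v'<M$, and let $j^*$ be the first digit at which they differ. Group the scenarios by $j$.
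\begin{itemize}
\item If $j<j^*$, the fingerprints and the digits agree, so every scenario is a tie.
\item If $j=j^*$, the fingerprints agree and $v_j<v'_j$, so $v'$ wins every scenario.
\item If $j>j^*$, the two fingerprints are distinct polynomials in $\xi$ of degree less than $D$. They agree for fewer than $D$ values of $\xi$. For every other $\xi$, the height $v'$ wins one of the two scenarios and loses the other.
\end{itemize}
The fraction of scenarios that $v'$ wins, minus the fraction that it loses, is therefore at least
\[
\frac1D\left(1-D\cdot\frac Dp\right)\ge\frac1{2D}.
\]

By Lemma~\ref{lem:cuts}, the cut $S^t$ is no heavier than $\enc(y^t)$ in any graph. So in a round in which the climber does not keep up, the algorithm earns at most $\frac12-\frac1{4D}$. In any other round it earns at most $1$. Its expected total reward is thus at most $\frac T2-\frac T{4D}$ plus the score. Half of the best total reward in hindsight is $\frac T2$, and the claim follows.
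\end{proof}

\begin{corollary}\label{cor:climber}
Suppose that there is an efficient no-$\alpha$-regret algorithm for the weighted duel with $m=1$, for some $\alpha>0$ and either rule for ties, or an efficient no-$\tfrac12$-regret algorithm for the unweighted duel. Then there are a climber and an integer $\kappa$ such that, for every size $s$, the climber has score at least $1$ on every ladder of length $s^\kappa$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:reduction} gives a score of at least $\min(\alpha,\frac1{4s})\cdot T-\poly(s)\cdot T^c$. If $T=s^\kappa$ for a large enough $\kappa$, this is at least $1$ for all $s\ge2$.
\end{proof}

\section{A Separation for the Max-Cut Duel}\label{s:separation}

We now give two independent reasons why the climber of Corollary~\ref{cor:climber} should not exist.

The first concerns the class $PLS$ of local search problems \citep{JPY88}. For such a problem one can, in polynomial time, produce an initial feasible solution, test feasibility, and compute the value of a solution. We may take this value to be a nonnegative integer that is to be maximized. There is also a polynomial-time procedure that either returns a strictly better solution or declares the given one a local optimum. The task is to find a local optimum. We say that {\em $PLS$ is hard} if some problem in the class has no randomized polynomial-time algorithm.

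\begin{theorem}\label{thm:pls}
If $PLS$ is hard, then no climber satisfies the conclusion of Corollary~\ref{cor:climber}.
\end{theorem}

\begin{proof}
Suppose that such a climber exists, and consider an instance of a $PLS$ problem. Give infeasible strings height $0$. Give each feasible solution that is not a local optimum a height of one more than its value. Give all local optima a height $M$ that exceeds all other heights. This is an instance of the Ladder Subproblem of polynomial size $s$, and the promise holds because a local optimum exists.

Let $T=s^\kappa$, and let $x^0$ be the initial solution. For $t=1,\ldots,T$, do the following, and stop as soon as a local optimum appears.
\begin{enumerate}
\item Run the climber $2T$ times, independently, on the prefix $x^1,\ldots,x^{t-1}$.
\item Take the highest among these outputs and $x^{t-1}$. It is feasible.
\item Improve it by one step, and call the result $x^t$.
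\end{enumerate}

Given $x^1,\ldots,x^t$, let $\pi_t$ be the probability that one further run on the prefix $x^1,\ldots,x^{t-1}$ has height at least $h(x^t)$. Set $\pi_t=0$ if the procedure stops before $x^t$ is defined. A run of that height is strictly higher than $2T$ independent runs with the same distribution. By symmetry, $\E[\pi_t]\le1/(2T+1)$, and so $\E[\sum_t\pi_t]<\frac12$.

If no local optimum appears, then $x^1,\ldots,x^T$ is a ladder, and $\sum_t\pi_t\ge1$ by the climber's guarantee. By Markov's inequality, this happens with probability less than $\frac12$. We have found a local optimum in polynomial time with probability at least $\frac12$.
\end{proof}

For the second reason, say that {\em $NP$ is hard on average} if there are an $NP$ relation and a polynomial $q$ with the following property. For every family of polynomial-size circuits $(B_k)$ and infinitely many $k$,
\[
\Pr_{x\in\{0,1\}^k}\bigl[x\text{ has a witness, but }B_k(x)\text{ is not one}\bigr]\ge1/q(k).
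\]
Allowing any polynomial-time samplable distribution in place of the uniform one gives an equivalent assumption \citep{IL90}. The next theorem is proved in Appendix~\ref{a:average}.

\begin{theorem}\label{thm:average}
Suppose that $NP$ is hard on average. For every climber and every integer $\kappa\ge1$, there are infinitely many sizes $s$ at which the climber has score less than $1$ on some ladder of length $T=s^\kappa$ with $M=T+1$.
\end{theorem}

Together with Lemma~\ref{lem:offline}, the following theorem is our separation.

\begin{theorem}\label{thm:main}
Suppose that $PLS$ is hard or that $NP$ is hard on average.
\begin{enumerate}
\item[(a)] For every $\alpha>0$, the weighted duel has no efficient no-$\alpha$-regret algorithm. This holds for $m=1$, whether ties are split or counted as wins.
\item[(b)] The unweighted duel has no efficient no-$\tfrac12$-regret algorithm.
\end{enumerate}
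If $NP$ is hard on average, then the following also holds for an absolute constant $c_0>0$.
\begin{enumerate}
\item[(c)] For every efficient algorithm, every integer $\kappa\ge1$ and infinitely many $N$, the worst-case expected $\tfrac12$-regret on unweighted duels of length at most $N$ and horizon $T=N^\kappa$ is at least $c_0\,T\log N/\log T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Corollary~\ref{cor:climber} and Theorems~\ref{thm:pls} and~\ref{thm:average}.

For part (c), let $g(N,T)$ be the worst-case expected $\tfrac12$-regret of the algorithm. Apply Theorem~\ref{thm:average}, with exponent $C\kappa$, to the climber of Theorem~\ref{thm:reduction}(b). With $N=s^C$ we have $T=N^\kappa$ and $D=\lceil\log_s(T+1)\rceil=C\kappa+1$. Hence
\[
g(N,T)>\frac{T}{4(C\kappa+1)}-1
\]
for infinitely many $N$. For large $N$ this is at least $T/(16C\kappa)$, and $1/\kappa=\log N/\log T$.
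\end{proof}

\section{An Optimal Algorithm for the Unweighted Duel}\label{s:harmonic}

We match Theorem~\ref{thm:main}(c) with a reduction that applies to any online problem. Say that an instance has {\em norm bound $\Gamma$} if there are maps $\phi$ and $\psi$ into a real Hilbert space such that
\[
f(S)=\langle\phi(S),\psi(f)\rangle,\qquad\|\phi(S)\|\le1,\qquad\|\psi(f)\|\le\Gamma
\]
for all actions $S$ and reward functions $f$. These maps appear only in the analysis, so they may have any dimension and need not be computable. Let $H_j=\sum_{d=1}^j1/d$, with $H_0=0$.

\begin{algorithm}
\DontPrintSemicolon
\caption{\textsc{Harmonic Leader}}
\label{alg:harmonic}
\For{round $t=1$ to $T$}{
  Choose each $\tau\in\{1,\ldots,t-1\}$ with probability $\frac1{(t-\tau)H_T}$.\;
  With the remaining probability, play an arbitrary action and go to the next round.\;
  Form a list with $\lfloor T/(\tau-j)\rfloor$ copies of $f^j$ for each $j<\tau$.\;
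  Play the action $A^\tau$ that the offline algorithm returns on this list.\;
}
\end{algorithm}

\begin{theorem}\label{thm:harmonic}
Given an $\alpha$-approximation algorithm for the offline version, \textsc{Harmonic Leader} has expected $\alpha$-regret at most $(\pi\Gamma+2)\,T/H_T$ on every instance with norm bound $\Gamma$.
\end{theorem}

\begin{proof}
Define $A^\tau$ as in the algorithm for every $\tau\in[T]$, with $A^1$ arbitrary. Let $S^*$ be a best action in hindsight. Consider the harmonically weighted past and future of round $\tau$:
\[
P^\tau=\sum_{t<\tau}\frac{f^t}{\tau-t},\qquad F^\tau=\sum_{t>\tau}\frac{f^t}{t-\tau}.
\]
The action $A^\tau$ is played in round $t>\tau$ with probability $1/((t-\tau)H_T)$, and rewards are nonnegative. Therefore
\begin{equation}\label{eq:future}
H_T\cdot\E\sum_t f^t(S^t)\ge\sum_\tau F^\tau(A^\tau).
\end{equation}

The sum of the functions in the list for $\tau$, divided by $T$, lies between $P^\tau-1$ and $P^\tau$. So $P^\tau(A^\tau)\ge\alpha P^\tau(S^*)-1$. Also, $\sum_\tau P^\tau=\sum_tH_{T-t}f^t$ and $\sum_t(H_T-H_{T-t})=T$. Hence
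\begin{equation}\label{eq:past}
\sum_\tau P^\tau(A^\tau)\ge\alpha H_T\sum_tf^t(S^*)-2T.
\end{equation}

It remains to compare the past with the future. We have
\[
F^\tau(A^\tau)-P^\tau(A^\tau)=\langle\phi(A^\tau),z^\tau\rangle,\qquad\text{where}\quad z^\tau=\sum_{t\ne\tau}\frac{\psi(f^t)}{t-\tau}.
\]
Hilbert's inequality states that the matrix with zero diagonal and off-diagonal entries $1/(t-\tau)$ has operator norm at most $\pi$ \citep{MV74}. Applying it to each coordinate in an orthonormal basis gives $\sum_\tau\|z^\tau\|^2\le\pi^2\Gamma^2T$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hilbert}
\sum_\tau\bigl|F^\tau(A^\tau)-P^\tau(A^\tau)\bigr|\le\sum_\tau\|z^\tau\|\le\pi\Gamma T.
\end{equation}
Combining (\ref{eq:future})--(\ref{eq:hilbert}) and dividing by $H_T$ proves the theorem.
\end{proof}

\begin{corollary}
The unweighted duel has an efficient algorithm with expected $\tfrac12$-regret $O(T\log N/\log T)$. If $NP$ is hard on average, this is optimal up to an absolute constant factor at the horizons $T=N^\kappa$, in the sense of Theorem~\ref{thm:main}(c).
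\end{corollary}

\begin{proof}
Write cut sizes as strings of $b=\lceil\log_2(N+1)\rceil$ bits. For a bit string $w$, let $e_w(u)$ indicate that $w$ is a prefix of $u$. Then
\[
\sign(u-v)=\sum_{|w|<b}\bigl(e_{w1}(u)\,e_{w0}(v)-e_{w0}(u)\,e_{w1}(v)\bigr).
\]
This is the inner product of a vector determined by $u$ and a vector determined by $v$, each of norm $\sqrt b$. Concatenate these vectors over the $m$ graphs, scale them by $1/\sqrt m$, and add a coordinate equal to $1$. This writes $2f_R(S)$ as an inner product of two vectors of norm $\sqrt{b+1}$, so the duel has norm bound $(b+1)/2$. Now apply Theorem~\ref{thm:harmonic} with the offline algorithm of Lemma~\ref{lem:offline}.
\end{proof}

\begin{thebibliography}{}

\bibitem[Aggarwal and Du(2026)]{AD26}
Aggarwal, V. and Du, D. (2026). A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

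\bibitem[Bellare et~al.(2000)]{BGP00}
Bellare, M., Goldreich, O., and Petrank, E. (2000). Uniform generation of NP-witnesses using an NP-oracle. {\em Information and Computation}, 163(2).

\bibitem[Blum(1994)]{B94}
Blum, A. (1994). Separating distribution-free and mistake-bound learning models over the Boolean domain. {\em SIAM Journal on Computing}, 23(5).

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
Cesa-Bianchi, N. and Lugosi, G. (2006). {\em Prediction, Learning, and Games}. Cambridge University Press.

\bibitem[Daskalakis and Syrgkanis(2016)]{DS16}
Daskalakis, C. and Syrgkanis, V. (2016). Learning in auctions: Regret is hard, envy is easy. In {\em FOCS}.

\bibitem[Drucker(2013)]{Dr13}
Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. {\em ACM Transactions on Computation Theory}, 5(3).

\bibitem[Dud\'ik et~al.(2017)]{D+17}
Dud\'ik, M., Haghtalab, N., Luo, H., Schapire, R.~E., Syrgkanis, V., and Wortman Vaughan, J. (2017). Oracle-efficient online learning and auction design. In {\em FOCS}.

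\bibitem[Dwork et~al.(2009)]{DNRRV09}
Dwork, C., Naor, M., Reingold, O., Rothblum, G.~N., and Vadhan, S. (2009). On the complexity of differentially private data release. In {\em STOC}.

\bibitem[Garber(2017)]{G17}
Garber, D. (2017). Efficient online linear optimization with approximation algorithms. In {\em NIPS}.

\bibitem[Gupta and Roughgarden(2017)]{GR17}
Gupta, R. and Roughgarden, T. (2017). A PAC approach to application-specific algorithm selection. {\em SIAM Journal on Computing}, 46(3).

\bibitem[Hazan et~al.(2018)]{HHLL18}
Hazan, E., Hu, W., Li, Y., and Li, Z. (2018). Online improper learning with an approximation oracle. In {\em NeurIPS}.

\bibitem[Hazan and Koren(2016)]{HK16}
Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. In {\em STOC}.

\bibitem[Hirahara and Nanashima(2023)]{HN23}
Hirahara, S. and Nanashima, M. (2023). Learning in Pessiland via inductive inference. In {\em FOCS}.

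\bibitem[Hub\'a\v{c}ek et~al.(2017)]{HNY17}
Hub\'a\v{c}ek, P., Naor, M., and Yogev, E. (2017). The journey from NP to TFNP hardness. In {\em ITCS}.

\bibitem[Immorlica et~al.(2011)]{IKLMPT11}
Immorlica, N., Kalai, A.~T., Lucier, B., Moitra, A., Postlewaite, A., and Tennenholtz, M. (2011). Dueling algorithms. In {\em STOC}.

\bibitem[Impagliazzo and Levin(1990)]{IL90}
Impagliazzo, R. and Levin, L.~A. (1990). No better ways to generate hard NP instances than picking uniformly at random. In {\em FOCS}.

\bibitem[Impagliazzo and Luby(1989)]{IL89}
Impagliazzo, R. and Luby, M. (1989). One-way functions are essential for complexity based cryptography. In {\em FOCS}.

\bibitem[Johnson et~al.(1988)]{JPY88}
Johnson, D.~S., Papadimitriou, C.~H., and Yannakakis, M. (1988). How easy is local search? {\em Journal of Computer and System Sciences}, 37(1).

\bibitem[Kakade et~al.(2009)]{KKL09}
Kakade, S.~M., Kalai, A.~T., and Ligett, K. (2009). Playing games with approximation algorithms. {\em SIAM Journal on Computing}, 39(3).

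\bibitem[Kalai and Vempala(2005)]{KV05}
Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. {\em Journal of Computer and System Sciences}, 71(3).

\bibitem[Ko(1983)]{K83}
Ko, K. (1983). On self-reducibility and weak P-selectivity. {\em Journal of Computer and System Sciences}, 26(2).

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{KP70}
Kwapie\'n, S. and Pe{\l}czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. {\em Studia Mathematica}, 34.

\bibitem[Montgomery and Vaughan(1974)]{MV74}
Montgomery, H.~L. and Vaughan, R.~C. (1974). Hilbert's inequality. {\em Journal of the London Mathematical Society (2)}, 8.

\bibitem[Naor and Rothblum(2006)]{NR06}
Naor, M. and Rothblum, G.~N. (2006). Learning to impersonate. In {\em ICML}.

\bibitem[Niazadeh et~al.(2021)]{NGWSB21}
Niazadeh, R., Golrezaei, N., Wang, J.~R., Susan, F., and Badanidiyuru, A. (2021). Online learning via offline greedy algorithms: Applications in market design and optimization. In {\em EC}.

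\bibitem[Nisan and Wigderson(1994)]{NW94}
Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. {\em Journal of Computer and System Sciences}, 49(2).

\bibitem[Pedramfar et~al.(2026)]{PKQA26}
Pedramfar, M., Khanna, R., Quinn, C.~J., and Aggarwal, V. (2026). Tilted convexity and an exact offline--online separation. arXiv:2611.03472.

\bibitem[Qiao and Valiant(2019)]{QV19}
Qiao, M. and Valiant, G. (2019). A theory of selective prediction. In {\em COLT}.

\bibitem[Rompel(1990)]{R90}
Rompel, J. (1990). One-way functions are necessary and sufficient for secure signatures. In {\em STOC}.

\bibitem[Roughgarden and Wang(2018)]{RW18}
Roughgarden, T. and Wang, J.~R. (2018). An optimal algorithm for online unconstrained submodular maximization. arXiv:1806.03349.

\bibitem[Yao(1982)]{Y82}
Yao, A.~C. (1982). Theory and applications of trapdoor functions. In {\em FOCS}.

\end{thebibliography}

\appendix

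\section{Proof of Theorem~\ref{thm:average}}\label{a:average}

Fix a relation and a polynomial $q$ that witness the average-case hardness of $NP$. We first build puzzles that almost always have solutions but are rarely solved. This step is a variant of the amplification argument of \citet{Y82}; see \citet{HNY17} for related constructions.

For a length $k$, let $\epsilon=1/q(k)$ and $r=\lceil8k/\epsilon^2\rceil$, and let $\rho$ be the fraction of strings in $\{0,1\}^k$ that have a witness. A {\em puzzle} is a tuple of $r$ strings of length $k$. A {\em solution} gives witnesses for at least $(\rho-\epsilon/4)r$ of them. By Hoeffding's inequality, a uniformly random puzzle has no solution with probability at most $e^{-r\epsilon^2/8}\le e^{-k}$.

\begin{lemma}\label{lem:puzzle}
No family of polynomial-size circuits solves a uniformly random puzzle with probability at least $1/\poly(k)$ for all large $k$.
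\end{lemma}

\begin{proof}
Suppose that some family does so with probability at least $\gamma=1/\poly(k)$. A {\em trial} on a string $x$ places $x$ at a random position among $r-1$ random strings and runs the circuit. It succeeds if the output has a witness for that position. Let $G$ be the set of strings on which a trial succeeds with probability at least $\gamma/(2r)$. Every string in $G$ has a witness.

On a random puzzle, the expected number of positions that hold a string outside $G$ and receive a witness is at most $\gamma/2$. So with probability at least $\gamma/2$, the circuit solves the puzzle using only strings in $G$. If $G$ had density at most $\rho-\epsilon/2$, this probability would be at most $e^{-k}$ by Hoeffding's inequality. Hence, for large $k$, the density of $G$ exceeds $\rho-\epsilon/2$.

Repeating the trial $\lceil2rk/\gamma\rceil$ times fails on a given $x\in G$ with probability at most $e^{-k}<2^{-k}$. Some fixed choice of the coins therefore succeeds on all of $G$. For all large $k$, this gives a polynomial-size circuit that misses an existing witness on less than an $\epsilon/2$ fraction of all strings, a contradiction.
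\end{proof}

\smallskip\noindent{\bf Reminder of Theorem~\ref{thm:average} }{\em Suppose that $NP$ is hard on average. For every climber and every integer $\kappa\ge1$, there are infinitely many sizes $s$ at which the climber has score less than $1$ on some ladder of length $T=s^\kappa$ with $M=T+1$.}

\begin{proof}
Suppose instead that, for some $\kappa$ and all large $s$, a climber has score at least $1$ on all such ladders. Let $s=k^a$ for an integer $a$ chosen below. Put $T=s^\kappa$ and $\ell=\lceil\log_2(T+2)\rceil$. For large $k$ we have $\ell\le k$.

A puzzle has $\lambda=rk$ bits. Fix a prime $p$ with $\lambda\le p\le2\lambda$, and draw a uniformly random seed $\sigma:\F_p^2\to\{0,1\}$. For $j\in[T+1]$, let $g_j$ be the polynomial over $\F_p$ whose coefficients are the $\ell$ binary digits of $j$. Define the $j$th puzzle by
\[
Z_j=\bigl(\sigma(\xi,g_j(\xi))\bigr)_{\xi=0,\ldots,\lambda-1}.
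\]
Each $Z_j$ is uniformly distributed. Two different puzzles share fewer than $\ell$ positions of the seed, because distinct polynomials of degree less than $\ell$ agree at fewer than $\ell$ points.

Let $h(j,w)=j$ if $j\in[T+1]$ and $w$ is a solution of $Z_j$, and let $h(j,w)=0$ otherwise. A circuit for $h$ stores the seed and the number of witnesses required, and it computes $Z_j$ from $j$. As long as $\ell\le k$, its size is bounded by a polynomial in $k$ that does not depend on $T$. Choose $a$ so that the whole instance has size at most $k^a$.

Let $x^t=(t,w_t)$, where $w_t$ is the lexicographically first solution of $Z_t$, or the zero string if there is none. With probability at least $1-(T+1)e^{-k}\ge\frac12$, all $T+1$ puzzles have solutions. In that case the promise holds and $x^1,\ldots,x^T$ is a ladder. Thus, over the seed and the climber's coins,
\[
\sum_{t=1}^T\Pr\bigl[h(y^t)\ge t\bigr]\ge\frac12 .
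\]
It follows that there are indices $t\le j$ such that $y^t$ contains a solution of $Z_j$ with probability at least $1/(2T(T+1))$.

By averaging, we can fix the climber's coins and all bits of the seed outside $Z_j$ without lowering this probability. The description of $h$ is now easy to compute from $Z_j$. Each $x^i$ with $i<t$ depends on fewer than $\ell$ bits of $Z_j$, since $i\ne j$. It can therefore be read from a table with at most $2^\ell\le2(T+2)$ entries. Storing these tables and running the climber gives a circuit of size $\poly(k)$ that solves a random puzzle with probability $1/\poly(k)$. This works for all large $k$, contradicting Lemma~\ref{lem:puzzle}.
\end{proof}

\section{Worst-Case Hardness}\label{a:worst}

The regret of Multiplicative Weights depends on the size $n$ of the universe, not on the length $N$ of the instance. If we ask the same of efficient algorithms, while still allowing time $\poly(N,T)$, then the existence of a separation is equivalent to a standard worst-case assumption.

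The {\em hypergraph duel} is the cut duel on a single unweighted hypergraph, with repeated hyperedges allowed. A hyperedge is cut if it meets both sides. The proof of Lemma~\ref{lem:offline} gives an offline $\tfrac12$-approximation. In this appendix, online algorithms are nonuniform: they may use advice of polynomial length that depends on $N$ and $T$.

\begin{theorem}\label{thm:worst}
The following are equivalent.
\begin{enumerate}
\item[(i)] $NP\subseteq P/\poly$.
\item[(ii)] Every online problem with a polynomial-time offline $\alpha$-approximation has an efficient algorithm with expected $\alpha$-regret $\poly(n)\cdot T^c$ for some $c<1$.
\item[(iii)] For some $\alpha>0$ and $c<1$, the hypergraph duel has an efficient algorithm with expected $\alpha$-regret $\poly(n)\cdot T^c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii).

Assume (i). Multiplicative Weights draws $S$ with probability proportional to $\exp(\eta\sum_{\tau<t}f^\tau(S))$, for a suitable $\eta$. Scale and round these weights to integers $W(S)$ with polynomially many bits, changing the distribution by at most $1/T$ in total variation. It then suffices to draw a uniform pair $(S,j)$ with $1\le j\le W(S)$. Uniform witnesses of an $NP$ relation can be generated in randomized polynomial time with an $NP$ oracle \citep{BGP00}, and by (i) the oracle can be replaced by circuits. This gives regret $O(\sqrt{nT})$ for every problem, and hence (ii).

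Finally, assume (iii). We construct circuits for 3-SAT on $k$ variables by a covering argument in the style of \citet{K83}. Choose $T=2^\ell-2$, polynomial in $k$, so that the regret is at most $\alpha T-1$ whenever $n\le4k+1$. For large $k$ we have $\ell\le k$.

Given satisfiable formulas $\varphi_1,\ldots,\varphi_{T+1}$ on these $k$ variables, build a hypergraph as follows. Add $\ell$ new variables, which are the bits of an {\em index}. The vertices are a root $r$ and the $2(k+\ell)$ literals, and a literal counts as true if the cut separates it from $r$. There are two kinds of {\em heavy} hyperedges, each repeated $2^\ell$ times:
\begin{itemize}
\item for each variable, the pair formed by its two literals;
\item for each $j\in[T+1]$ and each clause of $\varphi_j$, the set consisting of $r$, the literals of the clause, and the $\ell$ index literals that are false when the index equals $j$.
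\end{itemize}
In addition, for $b=0,\ldots,\ell-1$, join $r$ to the positive literal of index bit $b$ by $2^b$ edges.

Let $K$ be the number of heavy hyperedges, counted with repetition. A cut that misses one of them has size less than $K$. A cut that cuts all of them has size $K+j$, where $j$ is its index, and if $j\ge1$ it encodes a satisfying assignment of $\varphi_j$. Let $R^t$ encode the index $t$ and the lexicographically first satisfying assignment of $\varphi_t$. The cut $R^{T+1}$ wins all $T$ rounds, so the algorithm earns at least $1$ in expectation. It earns nothing in round $t$ unless $S^t$ encodes a satisfying assignment of some $\varphi_j$ with $j\ge t$.

Now let $U$ be any nonempty set of satisfiable formulas, and draw all the $\varphi_j$ independently and uniformly from $U$. For some $t\le j$, the cut $S^t$ satisfies $\varphi_j$ with probability at least $1/(T(T+1))$. Fix the algorithm's coins and the other formulas without lowering this probability. This also fixes $R^1,\ldots,R^{t-1}$. We obtain a polynomial-size circuit that finds satisfying assignments for a $1/(T(T+1))$ fraction of $U$.

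Start with $U$ equal to the set of all satisfiable formulas, of which there are $2^{O(k^3)}$, and repeatedly remove those that have been solved. After $O(T^2k^3)$ steps none remain. Running all of these circuits and checking their outputs decides 3-SAT, which proves (i).
\end{proof}

\section{Efficient Adversaries}\label{a:efficient}

The rival in Appendix~\ref{a:average} solves hard puzzles, so it is natural to ask what happens when the adversary is also bounded. An {\em efficient adversary} is a randomized algorithm that, given $N$ and $T$, outputs an instance of length at most $N$ and functions $f^1,\ldots,f^T$ in time $\poly(N,T)$. The online algorithm knows $N$ and $T$ and may depend on the adversary. Its regret is averaged over the adversary's coins as well as its own.

\begin{theorem}\label{thm:owf}
\leavevmode
\begin{enumerate}
\item[(a)] If one-way functions exist, then there is an efficient adversary for the weighted duel against which no efficient algorithm is no-$\alpha$-regret for any $\alpha>0$.
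\item[(b)] Suppose that infinitely-often one-way functions do not exist. Then for every problem with a polynomial-time offline $\alpha$-approximation and every efficient adversary, some efficient algorithm has expected $\alpha$-regret $O(\sqrt{NT})$.
\end{enumerate}
\end{theorem}

The two hypotheses are complementary, apart from the usual distinction between hardness at all large input lengths and at infinitely many. Part (a) uses signatures in the way that \citet{DNRRV09} do for differential privacy. Part (b) uses the idea that, without one-way functions, one can extrapolate any efficiently generated sequence \citep{IL90,NR06,HN23}.

\begin{proof}
For part (a), one-way functions give a signature scheme that is existentially unforgeable under chosen-message attacks \citep{R90}. The adversary generates keys with security parameter $k=\lfloor N^{1/a}\rfloor$, for a large constant $a$. It sets $h(j,w)=j$ if $j\in[T+1]$ and $w$ is a valid signature of $j$, and $h(j,w)=0$ otherwise. Its ladder consists of the signed messages $1,\ldots,T$, and it outputs the corresponding duel from Theorem~\ref{thm:reduction}(a). For large $N$ and $T+1<2^k$, this duel has length at most $N$. In the remaining cases the adversary outputs a trivial instance.

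Against this adversary, a no-$\alpha$-regret algorithm earns at least $1$ in expectation for some $T=\poly(N)$. As in Theorem~\ref{thm:reduction}(a), it earns nothing in round $t$ unless $\dec(S^t)$ contains a signature of some $j\ge t$. At that point it has seen signatures only of $1,\ldots,t-1$. Stopping at a random round therefore produces a forgery with probability at least $1/T$, a contradiction.

For part (b) we use a theorem of \citet{IL89}. Under our hypothesis, for every polynomial-time function $F$ and polynomial $q$, there is a randomized polynomial-time algorithm $\mathrm{Inv}$ with the following property. For all large $\lambda$ and uniform $\omega\in\{0,1\}^\lambda$, the pairs $(\omega,F(\omega))$ and $(\mathrm{Inv}(1^\lambda,F(\omega)),F(\omega))$ are within $1/q(\lambda)$ in total variation.

Let $\Lambda$ be the smallest power of two that is at least $N$, $T$ and a sufficiently large constant. Let $F$ read its input as three numbers $N',T',t'\in[\Lambda]$ followed by $\poly(\Lambda)$ coins for the adversary. It outputs the three numbers, together with the instance and the first $t'-1$ functions that the adversary generates for $N'$ and $T'$. (If $t'>T'$, it outputs only the numbers.) Conditioning on one value of the triple multiplies the inversion error by at most $\Lambda^3$. So, for a suitable $q$, inverting $F$ and rerunning the adversary samples $f^t$ from its conditional distribution given the history, with expected total variation error at most $1/T^2$.

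In round $t$, the online algorithm draws $T$ such samples independently, runs the offline algorithm on them, and plays the result. The sampling errors change the expected total reward by at most $1$, so assume that the samples are exact. Let $g^t$ be the conditional expectation of $f^t$ given the history, and let $\hat g^t$ be the average of the samples. Put $\delta=\sqrt{(N+1)/T}$. There are at most $2^N$ actions, so the Hoeffding and Azuma bounds on moment generating functions give
\[
\E\max_S\bigl|\hat g^t(S)-g^t(S)\bigr|\le\delta
\qquad\text{and}\qquad
\E\max_S\sum_t\bigl(f^t(S)-g^t(S)\bigr)\le\delta T .
\]
Given the history, $S^t$ is independent of $f^t$. By the first bound and the offline guarantee,
\[
\E f^t(S^t)=\E\, g^t(S^t)\ge\alpha\,\E\max_Sg^t(S)-2\delta .
\]
By the second bound, $\E\max_S\sum_tf^t(S)\le\sum_t\E\max_Sg^t(S)+\delta T$. The expected $\alpha$-regret is therefore at most $3\delta T+1=O(\sqrt{NT})$.
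\end{proof}

\end{document}
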